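# PERCOLATION DECIDES WHAT A COMPARISON GRAPH GUARANTEES: WORST-CASE FEATURES UNDER RANDOM AND CHOSEN ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear reward model sees pairwise comparisons through the graph Laplacian lifted by its features. We ask what the shape of the graph guarantees about the smallest eigenvalue of this matrix, for every $d$-dimensional feature map on $N$ responses, when responses are assigned to vertices at random. The answer is a percolation quantity: keep each vertex with probability about $d/N$ and take the smallest eigenvalue of the surviving principal submatrix of the Laplacian. Indicator features do this badly, and we prove that no feature map does substantially worse, on any weighted graph and with no assumption on degrees, connectivity or leverage. It follows that the graph need only expand on sets of about $\log N/\log(N/d)$ vertices, a scale that is sharp for every vertex-transitive graph. We also determine the guarantee when the assignment may depend on the features. It is positive exactly up to the rank of the graph, and for bounded-degree fragmented graphs we find its limit. A perfect matching, for example, can lose identifiability at $d=1$, at $d\asymp\sqrt N$, or only beyond $d=N/2$, according to whether the assignment is adversarial, random or chosen.

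## 1 INTRODUCTION

The accuracy of a linear Bradley–Terry reward model is controlled by $L_\phi=\Phi^\top L\Phi$, where $L$ is the Laplacian of the comparison graph and $\Phi$ holds the features. Anonymous (2027) audits preference data through this matrix. That paper finds graphs broken into many small components, often single pairs, and counts this fragmentation as a defect of the graph under every feature map.

However, $L_\phi$ depends on three things: the shape of the graph, the features, and which response sits at which vertex. In the audited data the last two are tied together, because components follow prompts. We ask what the shape guarantees once that tie is cut.

**Finding** A graph offers three different guarantees, listed in Table 1. Only the first requires it to be connected. Under random assignment, disjoint groups of logarithmic size support every feature map whose dimension is a small constant fraction of $N$.

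Table 1: Worst-case conditioning over feature maps of dimension $d=\delta N$. The last column takes $\delta$ small and fixed.

| Assignment | Governing quantity | A perfect matching can fail from | Cycle |
|---|---|---|---|
| Adversarial | Algebraic connectivity | $d=1$ | $\asymp N^{-2}$ |
| Random | Dirichlet eigenvalue of a random vertex set | $d\asymp\sqrt N$ | $\asymp(\log N)^{-2}$ |
| Chosen | Trace of the resolvent | $d>N/2$ | $\to2-2\sqrt{\delta(2-\delta)}$ |

**Why percolation appears** Leverages sum to $d$, so only $O(d)$ responses have large leverage, and they land on a random set of vertices. We show that the remaining responses cannot combine into a reward that varies slowly along edges. A poorly measured reward must therefore live on the random set.

**Contributions**

1. **A comparison theorem for all graphs and all features** (Theorem 1). Indicator features are essentially the worst case. The main bound is multiplicative, so it stays informative when the conditioning is far below the degrees.
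2. **The scale at which connectivity matters** (Theorem 2, Corollary 3). It is $\log N/\log(N/d)$. For bounded-degree vertex-transitive graphs we get the exact asymptotic conditioning, a step function of $\log d/\log N$.
3. **The value of choosing the assignment** (Theorem 4). Interlacing polynomials give a guarantee, and we show that it cannot be improved.

## 2 RELATED WORK

**Topology in pairwise comparisons** With one free score per item, the Laplacian spectrum governs minimax error (Shah et al., 2016). With features, $L_\phi$ takes that role (Zhu et al., 2023; Anonymous, 2027). The only earlier bound we know that covers a given graph and all features is the algebraic connectivity, which vanishes on fragmented graphs. Zhang (2026) locates the interpolation threshold for Gaussian features at the rank of the graph. We find that other features can fail much earlier, and that choosing the assignment restores the rank threshold. The idea of assigning items at random to a fixed topology is due to Pananjady et al. (2020), who study ranking models without features. Sun et al. (2025) advocate comparisons across prompts.

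**Randomly permuted matrices** Freeness over the diagonal describes their bulk spectrum (Au et al., 2021; Imbert, 2026), and does not see the rare configurations that set our smallest eigenvalue. Concentration inequalities for random permutations (Mackey et al., 2014) and random paving (Tropp, 2008) carry logarithmic factors. Applied here, they give additive errors that are vacuous once a leverage is near one. Splitting rows by leverage is familiar from Clarkson & Woodruff (2013). For the rows of small leverage we use the creation and annihilation operator method of Bandeira et al. (2026) and Heidary (2026), and we claim no novelty for that method.

**Random obstacles** On lattices, the Dirichlet eigenvalue of a random set is classical (Antal, 1995; Sznitman, 1998). The spectral profile below is essentially that of Goel et al. (2006). What is new, to our knowledge, is that these quantities control arbitrary feature maps on arbitrary graphs.

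**Interlacing** The lower bound in Theorem 4 assembles known tools: interlacing for permutations (Marcus et al., 2018), averaging over exterior powers (Hall et al., 2018), and a barrier for derivatives (Ravichandran, 2020; Marcus et al., 2022). Our addition is the matching converse.

## 3 SETUP: GRAPH, FEATURES AND ASSIGNMENT

**Graph and features** Let $G$ have vertex set $[N]$, nonnegative edge weights, $c(G)$ components and Laplacian $L$ with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. Centring and an invertible change of coordinates do not affect the model. So a feature map is a matrix $\Phi\in\mathbb R^{N\times d}$ with $\Phi^\top\mathbf 1=0$ and $\Phi^\top\Phi=I$, where $1\le d<N$. Put $\delta=d/N$. *Indicator features* are those spanning the centred indicators of $d$ fixed responses.

**Conditioning** An assignment is a permutation matrix $\Pi$. Its conditioning is

$$\gamma=\lambda_{\min}(\Phi^\top\Pi^\top L\Pi\Phi)=\min_{r=\Pi\Phi\theta\neq0}\frac{\sum_{\{u,v\}}w_{uv}(r_u-r_v)^2}{\sum_v r_v^2}.\tag{1}$$

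Thus $\gamma>0$ exactly when rewards are identified up to a single global constant. If weights count labels and margins are bounded, constrained maximum likelihood has total squared error $O(d/\gamma)$ after removing that constant (Shah et al., 2016; Zhu et al., 2023). This is the error that matters when responses are pooled across prompts. The minimum of $\gamma$ over both $\Phi$ and $\Pi$ is $\lambda_2$.

**Dirichlet eigenvalues** For $W\subseteq[N]$ let $L_{WW}$ be the principal submatrix. Define

$$\Lambda(W)=\lambda_{\min}(L_{WW}),\qquad\Lambda_G(m)=\min_{|W|\le m}\Lambda(W),\tag{2}$$

with $\Lambda(\emptyset)=\infty$. The first decreases as $W$ grows, and the second is the *spectral profile*. The random set $S_\rho$ contains each vertex independently with probability $\min(\rho,1)$. The letter $C$ denotes absolute constants.

## 4 WHAT THE GRAPH GUARANTEES

Proofs are in Appendices A to C. In Sections 4.1 and 4.2, $\Phi$ is fixed and $\Pi$ is uniformly random.

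### 4.1 Indicator features are the worst case

**Theorem 1** (Comparison with percolation)**.** *There is an absolute constant $C$ such that the following hold for every weighted graph, every $t\ge0$ and every $\varepsilon\in[1/\log N,1/2]$.*

*(a) With $\rho=C\varepsilon^{-9}\delta^{1-\varepsilon}$, every feature map satisfies*

$$\Pr\big(\gamma<\varepsilon t/900\big)\le4\Pr\big(\Lambda(S_\rho)<t\big)+CN^{-10}.$$

*(b) Every feature map satisfies*

$$\Pr\big(\gamma<t-\varepsilon\|L\|\big)\le4\Pr\big(\Lambda(S_{C\delta/\varepsilon^4})<t\big)+CN^{-10}.$$

*(c) Indicator features satisfy*

$$\Pr\big(\gamma\le t/(1-\delta)\big)\ge\Pr\big(\Lambda(S_{\delta/2})\le t\big)-e^{-d/6}.$$

In words: to test a graph against all features of dimension $d$, keep about $d$ random vertices, ground the rest, and compute one eigenvalue. No features or labels enter the test.

When $d$ is proportional to $N$, the losses in density and eigenvalue are constant factors. In general, taking $\varepsilon\asymp1/\log(N/d)$ makes both polylogarithmic in $N/d$.

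### 4.2 Only small sets need to expand

**Theorem 2** (Spectral profile)**.** *Let $m\ge1$ be an integer, and take $\varepsilon,\rho$ as in Theorem 1(a).*

*(a) For every weighted graph and every feature map,*

$$\Pr\big(\gamma<\varepsilon\Lambda_G(m)/900\big)\le2N\rho^{m+1}+CN^{-10}.$$

*(b) If $G$ is vertex-transitive, indicator features have $\gamma\le\Lambda_G(m)/(1-\delta)$ with probability at least $1-\exp(-N(\delta/2)^m/m^2)-e^{-d/6}$.*

In words: a bottleneck around more than $m$ vertices is harmless once a random set of density $\rho$ is unlikely to fill it. The bound is independent of the degrees.

Now let $N,d\to\infty$. Say that the *worst-case conditioning lies between $a$ and $b$* if every sequence of feature maps has $\gamma\ge a$, and indicator features have $\gamma\le b$, each with probability tending to one.

**Corollary 3** (The critical scale)**.** *Let $G$ be vertex-transitive and put $m_*=\log N/\log(N/d)$.*

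*(a) For fixed $\varepsilon\le1/2$ and $\delta\le\delta_0(\varepsilon)$, the worst-case conditioning lies between*

$$\frac{\varepsilon}{3600}\,\Lambda_G\big((1+\varepsilon)m_*\big)\quad\text{and}\quad2\Lambda_G\big((1-\varepsilon)m_*\big).$$

*(b) Suppose the weights and the number of neighbours per vertex are bounded. If $N^{1-1/m}\ll d\ll N^{1-1/(m+1)}$ for a fixed integer $m\ge1$, the worst-case conditioning is $\Lambda_G(m)+o(1)$.*

In words: features of dimension $d$ probe the graph at the single scale $m_*$, which is at most logarithmic in $N$.

### 4.3 Choosing the assignment

**Theorem 4** (Chosen assignments)**.** *(a) For every weighted graph and feature map, some assignment has*

$$\gamma\ge\sup_{w<\lambda_2}\Big\{w+\frac{N-d}{\sum_{i\ge2}(\lambda_i-w)^{-1}}\Big\}.\tag{3}$$

*The right side is positive if and only if $d\le N-c(G)$.*

*(b) Consider graphs with $\|L\|$ bounded whose eigenvalue distributions converge to $\mu$, and suppose $\lambda_2\to w_0:=\min\operatorname{supp}\mu$. Let $d/N\to\delta\in(0,1)$ and $s_\mu(w)=\int(\lambda-w)^{-1}d\mu(\lambda)$. Then*

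$$\min_\Phi\max_\Pi\gamma\ \longrightarrow\ \sup_{w<w_0}\Big\{w+\frac{1-\delta}{s_\mu(w)}\Big\}.\tag{4}$$

In words: the rank bound $N-c(G)$ is the only obstruction to identifiability that no rearrangement of responses can remove, and Eq. 4 is the exact conditioning one can promise. The condition on $\lambda_2$ is automatic when $0\in\operatorname{supp}\mu$, in particular when $c(G)$ is proportional to $N$.

## 5 WORKED TOPOLOGIES

**Single pairs** A perfect matching has $\Lambda_G(1)=1$ and $\Lambda_G(2)=0$. Under random pairing, every feature map with $d=o(\sqrt N)$ has $\gamma\ge1-o(1)$, while indicator features become unidentifiable when $d\gg\sqrt N$. With chosen pairs, the guarantee tends to $1-2\sqrt{\delta(1-\delta)}$ for $\delta\le1/2$.

**Separate annotation sessions** Disjoint cliques of size $k$ have $\Lambda_G(m)=k-m$ for $m\le k$. For fixed $k$, the worst-case conditioning steps through $k-1,k-2,\dots,0$ as $d$ passes $N^{1/2},N^{2/3},\dots,N^{1-1/k}$.

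For $\delta\le\delta_0(\varepsilon)$, sessions of size $k\le(1-\varepsilon)m_*$ can lose identifiability. Sessions of size $k\ge(1+2\varepsilon)m_*$ give $\gamma\ge\varepsilon^2k/7200$ for every feature map, within a constant factor of the largest possible value $k$.

**Comparing each response with the previous one** The cycle has $\Lambda_G(m)=2-2\cos(\pi/(m+1))$ for $m<N$. For small $\delta$, its worst-case conditioning is therefore of order $(\log(N/d)/\log N)^2$. Its algebraic connectivity is of order $N^{-2}$.

**A rare defect** Add one isolated edge to an expander. Then $\lambda_2=\Lambda_G(2)=0$, but $S_\rho$ contains that edge with probability only $\rho^2$. For small $\rho$, Theorem 1(a) gives constant conditioning with probability $1-O(\rho^2+N^{-10})$. Without symmetry, percolation carries information that the profile loses.

## 6 DISCUSSION

**What the results say about an audit** Counting components does not show that a dataset is unusable with given features. The count limits the rank, and the remaining damage depends on how components align with features. Random assignment removes that alignment above the scale $m_*$, and a chosen assignment does better still.

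**Limitations and scope** Both remedies compare responses to different prompts, so they assume that Bradley–Terry holds across prompts. They leave intact the prompt-level gauge that Anonymous (2027) identifies for within-prompt data. The features must be fixed independently of a random assignment, which excludes representations fine-tuned on the resulting labels. Our constants are large, and we ran no experiments. We do not know whether Theorem 1(a) holds with $\rho=C\delta$ and a constant loss in $t$.

## A PROOFS FOR RANDOM ASSIGNMENTS

In bounds containing $CN^{-10}$ we may assume $N$ is large. Call a matrix *$\eta$-light* if its operator norm is at most 1 and every row has squared norm at most $\eta$. The following estimate is proved in Appendix B.

**Proposition 5** (Light rows)**.** *Let $U$ be $\eta$-light with $n$ rows, $U^\top\mathbf 1=0$ and $\eta\ge n^{-1/50}$. Let $A$ have zero diagonal and $\|A\|\le1$. Then $\|U^\top\Pi^\top A\Pi U\|\le C\sqrt\eta$ with probability at least $1-Cn^{-10}$.*

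### A.1 From features to a random principal submatrix

**Lemma 6.** *Let $0\preceq M\preceq I$ and $M\mathbf 1=0$. Let $(\log N)^{-3}\le\alpha\le1/2$, and put $\eta=c_0\alpha^4$ and $h=\lceil d/\eta\rceil$, where $c_0$ is a small absolute constant. Suppose $2h\le N$, and let $S'$ be a uniform set of $2h$ vertices. Then for every $t$,*

$$\Pr\big(\lambda_{\min}(\Phi^\top\Pi^\top M\Pi\Phi)<t-2\alpha\big)\le2\Pr\big(\lambda_{\min}(M_{S'S'})<t\big)+CN^{-10}.$$

*Proof.* The claim is trivial unless $2\alpha<t\le1$. Call the $h$ longest rows of $\Phi$ heavy. Each of the other $n=N-h$ rows has squared norm at most $d/h\le\eta$.

Subtract the mean of these $n$ rows from every row, obtaining $\tilde\Phi$. This leaves $\Phi^\top\Pi^\top M\Pi\Phi$ unchanged, and $\tilde\Phi^\top\tilde\Phi\succeq I$ because $\Phi$ was centred. The non-heavy rows of $\tilde\Phi$ form a $4\eta$-light matrix $U$ with $U^\top\mathbf 1=0$.

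Condition on the set $S$ of vertices receiving heavy rows, and form $S'$ by adding $h$ further uniform vertices. We prove the inequality conditionally. If $\lambda_{\min}(M_{SS})<t$, its right side exceeds 1, so assume otherwise.

The $S$-block of $M-(t-\alpha)I$ is then at least $\alpha I$. Its Schur complement $\Sigma$, indexed by $S^c$, has $\|\Sigma\|\le1+1/\alpha\le2/\alpha$. For a unit vector $\theta$ and $r=\Pi\tilde\Phi\theta$,

$$r^\top Mr\ge(t-\alpha)|r|^2+r_{S^c}^\top\Sigma\,r_{S^c}\ge t-\alpha+r_{S^c}^\top\Sigma\,r_{S^c}.$$

The rows of $U$ are placed uniformly on $S^c$. By Proposition 5, outside probability $CN^{-10}$, the off-diagonal part of $\Sigma$ contributes at least $-C\sqrt\eta/\alpha\ge-\alpha/2$ for all $\theta$.

For the diagonal, let $Z=\{v:\Sigma_{vv}<0\}$, and let $X$ be the total squared norm of the rows placed on $Z$. The diagonal contributes at least $-2X/\alpha$, which is at least $-\alpha/2$ unless $X>\alpha^2/4$. Since $\mathbb EX\le d|Z|/n$, Markov's inequality gives

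$$\Pr(X>\alpha^2/4)\le\min(1,h|Z|/n)\le2\big(1-e^{-h|Z|/n}\big)\le2\Pr(S'\cap Z\neq\emptyset).$$

For $v\in Z$, the restriction of $M-(t-\alpha)I$ to $S\cup\{v\}$ is not positive semidefinite. Hence $S'\cap Z\ne\emptyset$ implies $\lambda_{\min}(M_{S'S'})<t$. □

*Proof of Theorem 1(b).* We may assume $L\neq0$, $t>0$ and $C\delta/\varepsilon^4<1$. Apply Lemma 6 to $M=L/\|L\|$ with $\alpha=\varepsilon/2$, so that $2h/N\le C\delta/\varepsilon^4$. A binomial variable with integer mean reaches its mean with probability at least $1/2$. By monotonicity, $\Pr(\Lambda(S')<t)\le2\Pr(\Lambda(S_{2h/N})<t)$. □

### A.2 Removing the dependence on the weights

We will apply Lemma 6 to a bounded function of $L$. The difficulty is to return to $L$ without counting connected sets, since their number depends on the degrees. A random growth process of the type introduced by Eden (1961) replaces that count.

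Fix $t>0$ and set

$$\beta=\frac t{9\varepsilon},\qquad K=\beta(L+\beta I)^{-1},\qquad\partial W=\sum_{u\in W,\,v\notin W}K_{uv}.$$

The matrix $K$ is symmetric and positive definite, with nonnegative entries and unit row sums. Also $L\succeq\beta(I-K)$. Call a nonempty set $W$ a *trap* if $\partial W\le\varepsilon|W|/2$, and put $\widehat W=\{v:(K\mathbf 1_W)_v>1/2\}$.

Starting from $W_1=\{v\}$, grow a set as follows. While $W_j$ is not a trap, add one vertex $u\notin W_j$, chosen with probability $(K\mathbf 1_{W_j})_u/\partial W_j$. Since $[N]$ is a trap, the process ends at a trap $W(v)$. Let $\mu_k=\sum_v\Pr(|W(v)|=k)$, so that $\sum_k\mu_k=N$.

**Lemma 7.** *(i) Every trap satisfies $|\widehat W|\le(1+\varepsilon)|W|$ and $\Lambda(\widehat W)<t$.*

*(ii) If a random set $S$ satisfies $\Pr(W\subseteq S)\le\rho_0^{|W|}$ for all $W$, then*

$$\Pr\big(\lambda_{\min}((I-K)_{SS})<\varepsilon^2/32\big)\le\sum_k\mu_k(4\rho_0)^k.$$

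*(iii) Among the sets $\widehat W$ with $W$ a trap of size $k$, there are $n_k\ge\mu_k(\varepsilon/6)^k$ pairwise disjoint ones.*

*Proof.* (i) Let $k=|W|$ and $f=K\mathbf 1_W$, which takes values in $[0,1]$. Then

$$\sum_{v\notin W}f_v=\sum_{v\in W}(1-f_v)=\partial W\le\varepsilon k/2.$$

This gives the size bound. From $Lf=\beta(\mathbf 1_W-f)$ we get $f^\top Lf\le\beta\,\partial W$.

The vector $g=(f-1/2)_+$ is supported on $\widehat W$ and has $g^\top Lg\le f^\top Lf$. Moreover $\sum_{v\in W}g_v\ge k/2-\partial W\ge k/4$, so $|g|^2\ge k/16$. Hence $\Lambda(\widehat W)\le8\varepsilon\beta<t$.

(ii) We first recall Cheeger's argument. Suppose $\partial W\ge\kappa|W|$ for all $W\subseteq S$. For $f\ge0$ supported on $S$, summing over level sets and applying Cauchy–Schwarz gives

$$\kappa|f|^2\le\sum_{u<v}K_{uv}|f_u^2-f_v^2|\le\big(f^\top(I-K)f\big)^{1/2}\big(2|f|^2\big)^{1/2}.$$

So on the event in (ii), $S$ contains a nonempty set $W^*$ with $\partial W^*\le\varepsilon|W^*|/4$. Take $W^*$ minimal under inclusion.

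Let $W\subseteq W^*$ be nonempty and not a trap, so that $W\neq W^*$. Let $a$ be the total $K$-weight between $W$ and $W^*\setminus W$. By minimality,

$$\partial W^*-\partial W+2a=\partial(W^*\setminus W)>\tfrac\varepsilon4\big(|W^*|-|W|\big).$$

Thus $2a>\partial W-\varepsilon|W|/4>\partial W/2$. A growth step from $W$ therefore stays in $W^*$ with probability at least $1/4$.

Run the growth independently of $S$. Given $S$, and starting in $W^*$, the process $4^{|W_j|-1}\mathbf 1\{W_j\subseteq W^*\}$ is a submartingale with initial value 1. On the event in (ii) we conclude that

$$\sum_v\mathbb E\big[4^{|W(v)|}\mathbf 1\{W(v)\subseteq S\}\,\big|\,S\big]\ge1.$$

Taking expectations over $S$ proves (ii).

(iii) Let $a_j(u)$ be the sum, over starting vertices, of the probability that the growth reaches size $j$ with $u\in W_j$. Then $a_1=\mathbf 1$. A set that is not a trap has $\partial W>\varepsilon/2$, so $a_{j+1}\le a_j+(2/\varepsilon)Ka_j$ entrywise. It follows that $\|a_k\|_\infty\le(3/\varepsilon)^{k-1}$. Since $\mathbf 1_{\widehat W}\le2K\mathbf 1_W$, every vertex $u$ satisfies

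$$\sum_v\Pr\big(|W(v)|=k,\ u\in\widehat{W(v)}\big)\le2(3/\varepsilon)^{k-1}.$$

Take a maximal disjoint family of the sets in (iii), with $n_k$ members. Its union has at most $2kn_k$ vertices and meets each of those sets. Therefore $\mu_k\le4kn_k(3/\varepsilon)^{k-1}\le n_k(6/\varepsilon)^k$. □

*Proof of Theorems 1(a) and 2(a).* We may assume $\rho<1$ and $t>0$. Apply Lemma 6 to $M=I-K$ with $\alpha=\varepsilon^2/96$ and threshold $3\alpha$. Put $\rho_0=2h/N=O(\varepsilon^{-8}\delta)$. If the constant in $\rho$ is large enough, then

$$48\rho_0/\varepsilon\le\rho^{1+\varepsilon}<1,\tag{5}$$

which also ensures $2h\le N$. We have $L\succeq\beta M$ and $\beta\alpha=\varepsilon t/864$. Lemmas 6 and 7(ii) now give

$$\Pr(\gamma<\varepsilon t/900)\le2\min\Big(1,\sum_k\mu_k(4\rho_0)^k\Big)+CN^{-10}.\tag{6}$$

Let $x=\max_kn_k\rho^{(1+\varepsilon)k}$. By Lemma 7(iii) and Eq. 5, the sum in Eq. 6 is at most $\sum_k2^{-k}x\le x$.

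For the maximising $k$, the $n_k$ disjoint sets lie in $S_\rho$ independently, each with probability at least $\rho^{(1+\varepsilon)k}$. By Lemma 7(i),

$$\Pr(\Lambda(S_\rho)<t)\ge1-e^{-x}\ge\tfrac12\min(1,x).$$

This proves Theorem 1(a).

For Theorem 2(a), take $t=\Lambda_G(m)$. By Lemma 7(i), a trap of size $k$ has $(1+\varepsilon)k\ge m+1$. By Eq. 5, the sum in Eq. 6 is at most $N\rho^{m+1}$. □

### A.3 Converses and the corollary

*Proof of Theorems 1(c) and 2(b).* The $d$ indicated responses occupy a uniform set $S$ of size $d$. Any $r$ supported on $S$ lies in the model after centring, and $|r-\bar r\mathbf 1|^2\ge(1-\delta)|r|^2$. Hence $\gamma\le\Lambda(S)/(1-\delta)$. We can couple $S_{\delta/2}\subseteq S$ unless $|S_{\delta/2}|>d$, which has probability at most $e^{-d/6}$ by Chernoff's bound. This proves Theorem 1(c).

Suppose $G$ is vertex-transitive, and let $W$ attain $\Lambda_G(m)$. Let $Y$ be the union of a maximal disjoint family of images of $W$ under automorphisms. Every image meets $Y$, and averaging over automorphisms gives $|W||Y|/N\ge1$. So the family has at least $N/m^2$ members. Each lies in $S_{\delta/2}$ independently with probability at least $(\delta/2)^m$. Apply Theorem 1(c). □

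*Proof of Corollary 3.* (a) Use Theorem 2(a) with $\varepsilon/4$ in place of $\varepsilon$ and $m=\lfloor(1+\varepsilon)m_*\rfloor$. For small $\delta$ we have $\rho\le\delta^{1-\varepsilon/2}$, so $N\rho^{m+1}\le N^{-\varepsilon/4}$.

For the upper bound take $m=\lfloor(1-\varepsilon)m_*\rfloor$, the case $m=0$ being vacuous. For small $\delta$ we have $\delta/2\ge\delta^{1+\varepsilon}$ and $m\le\log N$. Thus $N(\delta/2)^m\ge N^{\varepsilon^2}$, and Theorem 2(b) applies.

(b) Here $N\delta^m\to\infty$, so Theorem 2(b) gives the upper bound. There are $O(N)$ connected sets of size $m+1$, and $N\delta^{m+1}\to0$. For fixed $\varepsilon$, with probability tending to one, every component of $S_{C\delta/\varepsilon^4}$ therefore has at most $m$ vertices. In that case its Dirichlet eigenvalue is at least $\Lambda_G(m)$. Apply Theorem 1(b) and let $\varepsilon\to0$. □

## B PROOF OF PROPOSITION 5

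**Lemma 8.** *Let $Y=\sum_jY_j$ be a sum of independent, centred, symmetric $D\times D$ matrices taking finitely many values. Put $\sigma^2=\|\mathbb EY^2\|$ and $v^2=\max_{\|M\|_F=1}\mathbb E\langle M,Y\rangle^2$. Let $R$ be the largest possible value of $\|\sum_{j\in T}Y_j\|$ over $|T|\le p$. Then*

$$\mathbb E\operatorname{tr}Y^{2p}\le D\big(2\sqrt{\sigma^2+2pv^2}+R\big)^{2p}.$$

*Proof.* Let $E_j$ average over $Y_j$, and put $F_j=I-E_j$. Random vectors decompose orthogonally into the spaces $\mathcal H_T$, the ranges of $\prod_{j\in T}F_j\prod_{j\notin T}E_j$. We call $|T|$ the degree. Since $E_jY_jE_j=0$, multiplication by $Y$ equals $\mathcal C+\mathcal C^*+\mathcal N$, where

$$\mathcal C=\sum_jY_jE_j,\qquad\mathcal N=\sum_jF_jY_jF_j.$$

The operator $\mathcal C$ raises degree by one. The operator $\mathcal N$ preserves each $\mathcal H_T$, where it is a compression of $\sum_{j\in T}Y_j$. So its norm is at most $R$ in degrees up to $p$.

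Write $Y_j=\sum_{a\in\mathcal A_j}\xi_aA_a$, where the $\xi_a$ form an orthonormal basis of centred functions of $Y_j$. For $\psi$ of degree at most $p$ and $a\in\mathcal A_j$, put $\psi_a=E_j[\xi_a\psi]$. Then $\sum_a\mathbb E|\psi_a|^2=\sum_j\mathbb E|F_j\psi|^2\le p\,\mathbb E|\psi|^2$. Integrating each cross term over $Y_j$ and $Y_k$ gives

$$\mathbb E|\mathcal C\psi|^2=\sum_j\mathbb E\langle E_j\psi,(\mathbb EY_j^2)E_j\psi\rangle+\sum_{j\ne k}\ \sum_{a\in\mathcal A_j,\,b\in\mathcal A_k}\mathbb E\langle A_a\psi_b,A_b\psi_a\rangle.$$

By Jensen's inequality, the first sum is at most $\sigma^2\mathbb E|\psi|^2$.

For the second, take any index set and form the tensor $\Theta=\sum_aA_a\otimes\psi_a$ over it. Then

$$\Big|\sum_{a,b}\langle A_a\psi_b,A_b\psi_a\rangle\Big|=\Big|\sum_{r,s,s'}\Theta_{rss'}\Theta_{rs's}\Big|\le\|\Theta\|_F^2\le v^2\sum_a|\psi_a|^2.$$

Apply this to all indices together and to each $\mathcal A_j$ separately. It bounds the second sum by $2pv^2\mathbb E|\psi|^2$.

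Thus $\mathcal C$ and $\mathcal C^*$ have norm at most $\sqrt{\sigma^2+2pv^2}$ in degrees up to $p$. Multiply each coordinate vector by $Y$ a total of $p$ times and sum the squared norms. □

We use the following observation twice. Suppose $\|Y\|\le1$ and $\mathbb E[Y\mid\Pi]=aX$ with $a\ge1/4$. Then $\|X\|/4\le s+\Pr(\|Y\|>s\mid\Pi)$, and Markov's inequality gives

$$\Pr(\|X\|>8s)\le\Pr(\|Y\|>s)/s.\tag{7}$$

Below, $J$ denotes an all-ones matrix.

**Lemma 9.** *For every $q$ there is $C_q$ with the following property. If $U$ and $Q$ are $\eta$-light with $n$ rows and $\eta\ge n^{-1/40}$, then $\|U^\top(\Pi-J/n)Q\|\le C_q\sqrt\eta$ with probability at least $1-C_qn^{-q}$.*

*Proof.* Assume $\eta\le1$ and $n$ large. Set $p=\lceil\log n\rceil$ and $g=\lceil p/\eta\rceil$.

*Reduction to independent blocks.* Independently of $\Pi$, partition $[n]$ uniformly into labelled blocks of prescribed sizes $g_j\in[g,2g]$. Let $B$ average within blocks. By symmetry and a trace computation, $\mathbb E(I-B)=a(I-J/n)$ with $a\ge1/2$. By Eq. 7, it suffices to bound $Y=U^\top(I-B)\Pi Q$.

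The induced partitions of the rows of $U$ and of $Q$ are independent and uniform. Given both,

$$Y=\sum_jU_j^\top Z_jQ_j,\qquad Z_j=\Omega_j-J/g_j,$$

where $U_j,Q_j$ are the row blocks and the $\Omega_j$ are independent uniform permutation matrices. The variance formula for linear permutation statistics gives $\mathbb E\langle M,Z_j\rangle^2\le\|M\|_F^2/(g_j-1)$. Consequently, for unit $x$ and $\|M\|_F=1$,

$$\mathbb E|Y^\top x|^2\le\sum_j\frac{\|Q_j\|_F^2|U_jx|^2}{g_j-1}\le2\eta,\qquad\mathbb E\langle M,Y\rangle^2\le\sum_j\frac{\|U_jMQ_j^\top\|_F^2}{g-1}\le\frac2g.$$

Likewise $\mathbb E|Yx|^2\le2\eta$. The symmetric dilation $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ therefore has $\sigma^2+2pv^2\le10\eta$. Restricting to row spaces, we may take its dimension to be at most $2n$. By Lemma 8 and Markov's inequality, it remains to show that $R=O(\sqrt\eta)$ with high probability over the partitions.

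*Few blocks have small norm.* Call two distinct rows of $U$ *near* if their inner product exceeds $\eta/(2gp)$ in absolute value, and likewise for $Q$. The squared inner products with a given row sum to at most $\eta$. So each row is near at most $\Delta=4g^2p^2/\eta$ others. By Gershgorin's theorem, a set of at most $2gp$ rows with no near pair has squared operator norm at most $2\eta$.

Fix an integer $k\ge3$. For a set $T$ of blocks, let $U_T$ consist of their rows. Call $j\in T$ *$U$-crowded in $T$* if some row of $U_j$ is near at least $k$ rows of $U_T$. Define $Q$-crowded in the same way.

Suppose $|T|=\ell\le p$ and all blocks of $T$ are $U$-crowded. Then at least $\ell$ rows lie in components of size at least $k+1$ of the nearness graph on $U_T$. That graph therefore contains a forest with $f=\max(k,\lceil3\ell/4\rceil)$ edges.

There are at most $(2gp)^{2f}$ such forests on the row positions of $T$. Revealing each tree from its root shows that a given forest occurs with probability at most $(2\Delta/n)^f$. Since $2\Delta(2gp)^2=O(p^8\eta^{-5})\le n^{1/6}$, all blocks of $T$ are $U$-crowded with probability at most $n^{-5f/6}$.

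The same bound holds independently for $Q$, and there are at most $n^\ell\le n^{4f/3}$ choices of $T$. So outside probability $pn^{-k/3}$, every nonempty $T$ with $|T|\le p$ has a block that is not $U$-crowded or not $Q$-crowded.

On this event, remove such blocks from $T$ one at a time. Put a block in $T_1$ if it was not $U$-crowded in the remaining set, and in $T_2$ otherwise. Each row of $U_{T_1}$ is near fewer than $k$ rows in its own or later blocks. Hence the nearness graph on $U_{T_1}$ is $k$-colourable, and $\|U_{T_1}\|^2\le2k\eta$. Similarly $\|Q_{T_2}\|^2\le2k\eta$. Since $\|Z_j\|\le1$, for all values of the $Z_j$ we get

$$\Big\|\sum_{j\in T}U_j^\top Z_jQ_j\Big\|\le\|U_{T_1}\|+\|Q_{T_2}\|\le2\sqrt{2k\eta}.$$

Taking $k$ large in terms of $q$ completes the proof. □

*Proof of Proposition 5.* Assume $\eta\le1$ and $n$ large, and write $V=\Pi U$. We first show that each fixed vector $b$ with $|b|\le1$ satisfies

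$$\Pr\big(|V^\top b|>C\sqrt\eta\big)\le Cn^{-13}.\tag{8}$$

The entries with $b_i^2\le\eta$ form an $\eta$-light column. Lemma 9 handles them, because $U^\top J=0$.

At most $1/\eta$ entries remain. Each row of $U$ has inner product exceeding $\eta^2$ in absolute value with at most $\eta^{-3}$ others. The probability that some row placed on the remaining entries has 20 such partners there is at most $\eta^{-1}(2\eta^{-4}/n)^{20}\le Cn^{-13}$. Otherwise those rows have squared operator norm at most $21\eta$, by Gershgorin's theorem. This proves Eq. 8.

Now let $H$ be an independent uniform set of $\lfloor n/2\rfloor$ positions. Put $Q=A_{H,H^c}V_{H^c}$ and $Y=V_H^\top Q$. Since $A$ has zero diagonal, $\mathbb E[Y\mid\Pi]=aV^\top AV$ with $a\ge1/4$. By Eq. 7, it suffices to show for fixed $H$ that $\|Y\|\le C\sqrt\eta$ outside probability $Cn^{-11}$.

By Eq. 8, outside probability $Cn^{-12}$, every row of $Q$ and the vector $V_H^\top\mathbf 1/\sqrt{|H|}$ have norm at most $C\sqrt\eta$. This event is determined by the assignment on $H^c$. Given that assignment, the rows on $H$ are in uniform order. Lemma 9, with a constant multiple of $\eta$, then bounds $\|V_H^\top(I-J/|H|)Q\|$ by $C\sqrt\eta$ with the required probability. The remaining term satisfies $\|V_H^\top JQ\|/|H|\le|V_H^\top\mathbf 1|/\sqrt{|H|}\le C\sqrt\eta$. □

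## C PROOF OF THEOREM 4

*(a) The expected polynomial.* Let $\chi(x)=\prod_{i\ge2}(x-\lambda_i)$. Each exterior power $\wedge^j(\mathbf 1^\perp)$ is an absolutely irreducible representation of the symmetric group. By Schur's lemma, the average of $\wedge^j(\Pi^\top L\Pi)$ on it is $e_j/\binom{N-1}j$ times the identity. Here $e_j$ is the $j$th elementary symmetric function of $\lambda_2,\dots,\lambda_N$. Therefore

$$\mathbb E\det(xI-\Phi^\top\Pi^\top L\Pi\Phi)=\sum_j(-1)^je_j\frac{\binom dj}{\binom{N-1}j}x^{d-j}=\frac{d!}{(N-1)!}\,\chi^{(N-1-d)}(x).\tag{9}$$

Let $x_0$ be the smallest root of this polynomial.

*Some assignment attains $x_0$.* Marcus et al. (2018) prove the following for symmetric $A,B$ and uniform $\Pi$. The expected characteristic polynomial of $A+\Pi^\top B\Pi$ is real-rooted, and for some $\Pi$ the smallest eigenvalue is at least its smallest root. (Their upper bound on eigenvalues gives this after a change of sign.)

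Take $A=\tau(I-\Phi\Phi^\top)$ and $B=L$, so that $\lambda_{\min}(A+\Pi^\top L\Pi)\le\gamma$. The expected polynomial has no negative roots. After division by $(-\tau)^{N-d}$, it converges locally uniformly to Eq. 9 as $\tau\to\infty$. Hence $\max_\Pi\gamma\ge x_0$.

*Bounding $x_0$.* For a real-rooted $P$ with roots $z_i>x$, write $s_P(x)=\sum_i(z_i-x)^{-1}$. We claim that if $\deg P\ge2$ and $s_P(x)\le s$, then $x+1/s$ lies below the roots of $P'$ and $s_{P'}(x+1/s)\le s$.

By monotonicity we may increase $x$ until $s_P(x)=s$, and then normalise $x=0$ and $s=1$. All $z_i$ now exceed 1, and $b_i=1/(z_i-1)$ satisfies $\sum_ib_i/(1+b_i)=1$. Cauchy–Schwarz gives $(\sum b_i)^2\le\sum b_i(1+b_i)$. This proves the claim, since

$$s_{P'}(1)=\frac{(\sum b_i)^2-\sum b_i^2}{\sum b_i}\le1.$$

Start at $x=w$ with $s=s_\chi(w)$, and apply the claim $N-1-d$ times. The smallest root lies at least a further $1/s$ above the final point. So $x_0\ge w+(N-d)/s$, which is Eq. 3.

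If $G$ is connected, $w=0$ gives a positive bound. Otherwise, as $w\uparrow0$, the expression in Eq. 3 equals $|w|\big(\frac{N-d}{c(G)-1}-1\big)+O(w^2)$. This is positive for small $|w|$ when $d\le N-c(G)$. For larger $d$, the rank of $L$ forces $\gamma=0$.

*(b)* Write $b$ for the right side of Eq. 4. Part (a) gives $\liminf\min_\Phi\max_\Pi\gamma\ge b$. For the converse, draw $\Phi$ uniformly among orthonormal $d$-frames in $\mathbf 1^\perp$. We use two published facts.

- The mean eigenvalue distribution of $\Phi^\top L\Phi$ converges to the compactly supported measure $\nu$ whose $R$-transform is $R_\nu(z)=R_\mu(\delta z)$ (Nica & Speicher, 1996; Collins & Śniady, 2006).
- A function of a uniform frame that is $\ell$-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2\exp(-Nu^2/(C\ell^2))$ (Meckes, 2019).

For fixed Lipschitz $f$, the statistic $d^{-1}\operatorname{tr}f(\Phi^\top L\Phi)$ has $\ell=O(N^{-1/2})$. Deviations of fixed size thus have probability $e^{-\Omega(N^2)}$. Each $\Pi\Phi$ is again uniform, and there are only $N!$ assignments.

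Let $a=\min\operatorname{supp}\nu$, and take $f$ to be a narrow bump at $a$. A union bound yields features for which every assignment has an eigenvalue in the support of $f$. So $\limsup\min_\Phi\max_\Pi\gamma\le a$.

It remains to show $a\le b$. Put $x(w)=w+(1-\delta)/s_\mu(w)$. The relation between the $R$-transforms says that

$$s_\mu(w)=\delta\,s_\nu(x(w))\tag{10}$$

for large negative $w$. Suppose $b<a$. Then $x(w)\le b<a$ for all $w<w_0$, so Eq. 10 holds on that whole interval by analyticity.

The function $\omega(x)=x-(1-\delta)/(\delta s_\nu(x))$ is analytic on $(-\infty,a)$ with positive derivative. Eq. 10 gives $\omega(x(w))=w$, and hence $\omega(b)\ge w_0$. So $\omega^{-1}$ is analytic near $w_0$, and $s_\mu=\delta\,s_\nu\circ\omega^{-1}$ extends analytically across $w_0$ with real values on the real axis. By Stieltjes inversion, $\mu$ has no mass near $w_0$. This contradicts $w_0\in\operatorname{supp}\mu$. □
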